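# The exact convergence threshold of the Picard method for the Bratu problem $-\Delta u+\lambda e^u=f$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Picard method for the Dirichlet problem $-\Delta u+\lambda e^u=f$, $\lambda>0$, is a test case for extrapolation techniques, and it is observed to stall when $\lambda$ is large. We determine when this happens and how the iterates then behave, on any bounded Lipschitz domain and with the linear problems solved exactly. Let $\rho_1>\rho_2\ge\cdots$ be the moduli of the eigenvalues of the Jacobian of the Picard map at the solution. The method converges from every bounded initial guess if and only if $\rho_1\le1$. If $\rho_1>1$, there is exactly one two-cycle whose members are pointwise ordered, and it is exponentially attracting. Other two-cycles exist if and only if $\rho_2>1$. For fixed $f$, the number $\rho_1$ increases with $\lambda$ to a finite limit, which is at least $8$. The limit equals $8$ if $f\le0$ and the domain is convex, or planar and simply connected. In that case, restarted reduced rank extrapolation of order $q$ with nonnegative weights converges locally, with an asymptotic factor below $2^{1-q}$ per cycle for every $\lambda$.

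## 1 Introduction

Mouhssine, Ratnani and Sadok [1] combine polynomial extrapolation, multigrid and isogeometric analysis (IGA) to solve the Bratu problem

$$-\Delta u+\lambda e^u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad\lambda>0. \tag{1}$$

The iteration that they accelerate is the Picard method

$$u_{n+1}=G(u_n):=(-\Delta)^{-1}(f-\lambda e^{u_n}). \tag{2}$$

With this sign, (1) has a unique solution $u^*$ for every $\lambda$. Nevertheless, in their one-dimensional test with $\lambda=7$ and a direct linear solver, (2) neither converges nor blows up. After 1000 steps the relative residual is $0.386$ and the error is $0.140$, on each of five grids [1, Table 1]. This paper asks for which data (2) converges, and what it computes when it does not.

The basic mechanism goes back to Picard. He observed that the even and odd iterates enclose the solution and have limits, which agree on small domains [2], and he later published an example in which they differ [3]. The enclosure is now part of the theory of order-reversing operators [4]. The convergence criteria known to us are sufficient conditions, which require small data or sufficient damping; see [5, 6, 7]. Linearization gives a necessary condition, and the birth of two-cycles at the stability boundary can be studied locally [8]. Neither approach excludes a large two-cycle coexisting with a stable solution.

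For the scalar map $u\mapsto-\lambda e^u$ there is no such gap. By Euler's theorem on infinite power towers [9], the iteration converges up to the stability limit $\lambda=e$ and has a single two-cycle beyond it. The modern explanation is the negative Schwarzian derivative [10]. This argument is one-dimensional, and its conclusion fails for general positive kernels (Remark 1).

Our contribution is to show that Euler's dichotomy holds for the Laplacian, on every bounded Lipschitz domain and for every right-hand side. The key is a pointwise inequality: if $\{v,w\}$ is a two-cycle of (2), then the logarithmic mean of $e^v$ and $e^w$ is smaller than $e^{u^*}$. The function that appears in this inequality also yields an identity for the linearized system, which proves that every ordered two-cycle is stable. We then show that, for fixed $f$, the instability remains bounded as $\lambda\to\infty$. This gives a rigorous form of the robustness of extrapolation with respect to $\lambda$.

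The paper is organized as follows. Section 2 collects the basic properties of the Picard map. Section 3 gives the threshold (Theorem 1), the two-cycles (Theorem 2), the dependence on $\lambda$ (Theorem 3) and the consequences for acceleration (Theorem 4). Section 4 treats isogeometric discretizations and the test problems of [1].

## 2 The Picard method for the Bratu problem

### 2.1 Setting

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, and let $f\in L^r(\Omega)$ with $r\ge2$ and $r>d/2$. The Dirichlet solution operator $K=(-\Delta)^{-1}$ maps $L^r$ boundedly into $H_0^1\cap C^{0,\alpha}(\overline\Omega)$ for some $\alpha>0$. Moreover $Kg>0$ in $\Omega$ if $0\le g\not\equiv0$ [11, Chapter 8].

Hence $G$ is a smooth, compact, order-reversing map of $L^\infty$, and $G(u)\le Kf$ for all $u$. It preserves the order interval $[G(Kf),Kf]$, so it has a fixed point $u^*$ by Schauder's theorem. The fixed point is unique because the exponential is increasing. Initial guesses are taken in $L^\infty$, and convergence is uniform unless stated otherwise.

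We set

$$V=\lambda e^{u^*},\qquad(v,w)=\int_\Omega Vvw,\qquad a(v,w)=\int_\Omega\nabla v\cdot\nabla w,\qquad Tv=K(Vv).$$

Then

$$G(u^*+z)=u^*-T(e^z-1),\qquad G'(u^*)=-T.$$

The operator $T$ is compact, positive and self-adjoint for both inner products. Its eigenvalues $\rho_1>\rho_2\ge\dots>0$ are the min-max values of $(\varphi,\varphi)/a(\varphi,\varphi)$ on $H_0^1$. Its eigenfunctions are bounded, and the first one, $\phi_1$, is positive.

Let $Y=H_0^1\cap L^\infty$. Suppose that $v=Tb$ with $b\in L^\infty$, and let $g\in C^2(\mathbb R)$ with $g(0)=0$. Testing the equation for $v$ with $g'(v)\varphi$ gives

$$a(g(v),\varphi)=(g'(v)b,\varphi)-\int_\Omega g''(v)|\nabla v|^2\varphi,\qquad\varphi\in Y. \tag{3}$$

We also use a standard fact. If the derivative of a $C^1$ map at a fixed point has spectral radius $\sigma<1$, then for each $\sigma'\in(\sigma,1)$ the map is a $\sigma'$-contraction of a small ball, in an equivalent norm.

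**Definition 1.** A *two-cycle* is a pair $\{v,w\}$ with $v\ne w$, $G(v)=w$ and $G(w)=v$. It is *ordered* if $v-w$ does not change sign.

### 2.2 Enclosure and long-time behavior

The first lemma is Picard's enclosure.

**Lemma 2.1.** *Let $\bar u_n=G^n(Kf)$. Then $\bar u_{2j}$ decreases to a limit $\overline v$, and $\bar u_{2j+1}$ increases to $\underline v=G(\overline v)$, with $G(\underline v)=\overline v$. Every Picard sequence satisfies*

$$\bar u_{2j+1}\le u_n\le\bar u_{2j}\qquad\text{for }n\ge2j+2.$$

*In particular, all fixed points of $G^2$ lie in $[\underline v,\overline v]$.*

*Proof.* We have $u_n\le\bar u_0$ for $n\ge1$, and $\bar u_2\le\bar u_0$. Apply the order-reversing map $G$ repeatedly to these inequalities. The monotone limits are uniform by compactness. ∎

The next proof adapts the Lyapunov function of Marcus and Westervelt [12].

**Lemma 2.2.** *Every Picard sequence satisfies $\|u_{n+2}-u_n\|_\infty\to0$.*

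*Proof.* Put $y_n=e^{u_n-u^*}-1$ and $\Psi(y)=(1+y)\log(1+y)-y$, so that $\Psi'(y_{n+1})=-Ty_n$. The quantities

$$E_n=(y_n,Ty_{n+1})+(\Psi(y_n)+\Psi(y_{n+1}),1)$$

are bounded by Lemma 2.1. By the symmetry of $T$,

$$E_{n-1}-E_n=\big(\Psi(y_{n-1})-\Psi(y_{n+1})-\Psi'(y_{n+1})(y_{n-1}-y_{n+1}),\,1\big).$$

Since $\Psi''$ has a positive lower bound on the range of the sequence, the right-hand side is at least $c\|y_{n-1}-y_{n+1}\|_{L^2}^2$. Thus $u_{n+2}-u_n\to0$ in $L^2$. The convergence is uniform because $(u_n)_{n\ge1}$ is precompact in $C(\overline\Omega)$. ∎

**Lemma 2.3.** *If $\rho_1>1$, the Picard sequences starting from two distinct guesses $u_0\le u_0'$ cannot both converge to $u^*$.*

*Proof.* The functions $\zeta_n=(-1)^n(u_n'-u_n)$ are nonnegative and nonzero. They satisfy $\zeta_{n+1}=T(c_n\zeta_n)$, where $c_n$ is a difference quotient of the exponential. If both sequences converge to $u^*$, then $c_n\to1$ uniformly. The positive numbers $(\zeta_{n+1},\phi_1)=\rho_1(c_n\zeta_n,\phi_1)$ then eventually increase, which contradicts $\zeta_n\to0$. ∎

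## 3 Convergence results

### 3.1 The convergence threshold

For a two-cycle $\{v,w\}$ we write

$$s=\frac{v-w}2,\qquad m=u^*-\frac{v+w}2,\qquad S=e^{-m}\sinh s,\qquad C=e^{-m}\cosh s.$$

Subtracting and adding the two equations of the cycle gives

$$s=TS,\qquad m=T(C-1). \tag{4}$$

Let $k(t)=\log(\sinh t/t)$, with $k(0)=0$. This function is smooth and even, and

$$k'(t)=\coth t-\frac1t,\qquad k''(t)=\frac1{t^2}-\frac1{\sinh^2t}>0,\qquad k''(0)=\frac13 .$$

Pointwise comparisons between components are a known tool for the Lane–Emden system; see Souplet [13, Lemma 2.7]. The following lemma is of the same type.

**Lemma 3.1.** *Every two-cycle satisfies $k(s)<m$ in $\Omega$, that is,*

$$\int_0^1e^{tv+(1-t)w}\,dt<e^{u^*}.$$

*Consequently, if a two-cycle exists then $\rho_1>1$, and if a non-ordered one exists then $\rho_2>1$.*

*Proof.* Let $y=k(s)-m\in Y$. Then $S=e^ys$ and $k'(s)S=C-e^y$. By (3) and (4),

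$$a(y,\varphi)+(e^y-1,\varphi)=-\int_\Omega k''(s)|\nabla s|^2\varphi,\qquad\varphi\in Y. \tag{5}$$

Taking $\varphi=y^+$ gives $y\le0$.

By (5), $-y$ is a nonnegative weak supersolution of $-\Delta+cV$, where $c=(e^y-1)/y$ is bounded and positive. It is not identically zero, since (5) would then force $\nabla s=0$ and hence $v=w$. The strong maximum principle gives $y<0$ in $\Omega$.

The first equation in (4) now reads $s=T(e^ys)$ with $e^y<1$. Therefore $a(s,s)=(e^ys,s)<(s,s)$, and $\rho_1>1$.

If $s$ changes sign, testing with $s^+$ and $s^-$ gives $a(s^\pm,s^\pm)<(s^\pm,s^\pm)$. These two functions are orthogonal for both inner products, so $\rho_2>1$ by the min-max principle. ∎

**Theorem 1.** *The following statements are equivalent:*

1. *$\rho_1\le1$;*
2. *$G$ has no two-cycle;*
3. *the Picard method converges to $u^*$ from every $u_0\in L^\infty$;*
4. *the Picard method converges from $u_0=Kf$.*

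*If $\rho_1<1$, then $\limsup\|u_n-u^*\|_\infty^{1/n}\le\rho_1$ for every $u_0$.*

*Proof.* Lemma 3.1 shows that 1 implies 2. If 2 holds, then $\underline v=\overline v=u^*$, and 3 follows from Lemma 2.1. Clearly 3 implies 4. Since $Kf>u^*$ in $\Omega$, Lemma 2.3, applied to $u^*$ and $Kf$, shows that 4 implies 1. The rate follows from the contraction property recalled in Section 2.1. ∎

**Remark 1.** Positivity and symmetry of $T$ do not suffice for Theorem 1. Replace $T$ by $z\mapsto(z,\phi)\phi$ with $\phi>0$, and put $\mu_j=(\phi^j,1)$. The iteration reduces to the scalar map $g(t)=-(e^{t\phi}-1,\phi)$. When $\mu_2=1$,

$$g(g(t))=t+\tfrac16(2\mu_2\mu_4-3\mu_3^2)\,t^3+O(t^4).$$

The cubic coefficient is positive if the two values of $\phi$ are in the ratio $1:10$ and are taken on sets whose $V$-measures are in the ratio $1000:1$. Then $g(g(t))>t$ for some $t>0$, and this persists when $\mu_2$ is slightly less than $1$. As $g$ is bounded above, a two-cycle coexists with the stable fixed point.

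### 3.2 Behavior beyond the threshold

Uniqueness of the ordered two-cycle amounts to uniqueness for a Hamiltonian elliptic system with one superlinear and one sublinear term. The standard argument for sublinear systems therefore does not apply directly. We first prove stability.

**Lemma 3.2.** *If $\{v,w\}$ is an ordered two-cycle, then $(G^2)'(v)$ has spectral radius less than $1$.*

*Proof.* The operators $G'(w)G'(v)$ and $G'(v)G'(w)$ have the same spectral radius, so we may assume $v\ge w$. Then $s>0$ in $\Omega$ by (4). For $\sigma>0$ define

$$B(\varphi,\psi)=(C\varphi,\varphi)-2(S\varphi,\psi)+(C\psi,\psi),$$

$$Q_\sigma(\varphi,\psi)=a(\varphi,\varphi)-a(\psi,\psi)-\sigma^{-1}B(\varphi,\psi).$$

Since $C>|S|$, the form $B$ is nonnegative.

*Step 1: an identity for $Q_1$.* Let $\ell(t)=tk'(t)=t\coth t-1$. For $t>0$, direct computation gives

$$0<\ell<t,\qquad\ell''=\frac{2\ell}{\sinh^2t}>0,\qquad\ell'+\ell\coth t=t. \tag{6}$$

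Take $\varphi\in C_c^\infty(\Omega)$ and put $\chi=\varphi/s\in Y$. Below, $\ell$ and its derivatives are evaluated at $s$. For every $g\in Y$ we have

$$a(g\chi,g\chi)=\int_\Omega g^2|\nabla\chi|^2+a(g,g\chi^2).$$

Apply this to $g=s$ and $g=\ell$, and use (3) and (4). We obtain

$$Q_1(s\chi,\ell\chi)=\int_\Omega(s^2-\ell^2)|\nabla\chi|^2+\int_\Omega\ell\ell''|\nabla s|^2\chi^2+(Z,\chi^2),$$

where

$$Z=sS-\ell\ell'S-Cs^2+2Ss\ell-C\ell^2.$$

Since $C=S\coth s$, the last identity in (6) gives

$$Z=S\big[-s\ell+2s\ell-\ell(\ell'+\ell\coth s)\big]=0.$$

Therefore

$$Q_1(\varphi,k'(s)\varphi)\ge\int_\Omega\frac{\ell\ell''}{s^2}|\nabla s|^2\varphi^2. \tag{7}$$

Any $\varphi\in Y$ is the limit, in $H_0^1$ and almost everywhere, of a uniformly bounded sequence $\varphi_n\in C_c^\infty(\Omega)$. By dominated convergence, $k'(s)\varphi_n\to k'(s)\varphi$ in $H_0^1$. Fatou's lemma then extends (7) to all $\varphi\in Y$. In particular,

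$$Q_1(\varphi,k'(s)\varphi)>0\qquad\text{if }\varphi\in Y\text{ is positive in }\Omega. \tag{8}$$

*Step 2: the spectral radius.* The operator $(G^2)'(v)=T(C-S)T(C+S)$ is compact and preserves positivity. Suppose that its spectral radius is $\sigma^2$ with $\sigma\ge1$. By the Krein–Rutman theorem, $\sigma^2$ is an eigenvalue with a nonnegative eigenfunction $\xi$. Hence there are positive $\xi,\eta\in Y$ with

$$\sigma\eta=T((C+S)\xi),\qquad\sigma\xi=T((C-S)\eta).$$

The functions $\varphi=(\xi+\eta)/2$ and $\psi=(\eta-\xi)/2$ satisfy

$$\sigma\varphi=T(C\varphi-S\psi),\qquad\sigma\psi=T(S\varphi-C\psi).$$

These equations say that $(\varphi,\psi)$ lies in the kernel of the symmetric bilinear form associated with $Q_\sigma$. Thus, with $\zeta=k'(s)\varphi-\psi$,

$$Q_1(\varphi,k'(s)\varphi)\le Q_\sigma(\varphi,\psi+\zeta)=Q_\sigma(0,\zeta)\le0.$$

This contradicts (8). ∎

**Theorem 2.** *Assume that $\rho_1>1$.*

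*(a) The pair $\{\overline v,\underline v\}$ is the only ordered two-cycle, and it is locally exponentially attracting. If $u_0\ge u^*$ and $u_0\ne u^*$, then $u_{2n}\to\overline v$ and $u_{2n+1}\to\underline v$. If $u_0\le u^*$ and $u_0\ne u^*$, the two limits are exchanged.*

*(b) If $\rho_2\le1$, there is no other two-cycle. Every Picard sequence tends either to $u^*$ or to this cycle, and the second case occurs for an open dense set of $u_0\in L^\infty$.*

*(c) If $\rho_j>1$, there are at least $j$ two-cycles.*

*Proof.* (a) By Theorem 1, $\overline v\ne\underline v$. Lemma 3.2 shows that this cycle is locally exponentially attracting.

Let $\{v,w\}$ be any ordered two-cycle, with $w\le v$. The compact map $G^2$ preserves the closed bounded convex set $I=[v,\overline v]$, so its fixed point index on $I$ is $1$ [14, Section 11]. Every fixed point $v'\in I$ satisfies $G(v')\le w\le v\le v'$, and therefore belongs to an ordered two-cycle. By Lemma 3.2, $G^2$ is a contraction near $v'$. Hence $v'$ is isolated, and a linear homotopy to the constant map $v'$ shows that its index in $I$ is $1$. By additivity of the index, $I$ contains exactly one fixed point. Thus $v=\overline v$.

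Next, choose a smooth subdomain $\Omega'\Subset\Omega$ on which the maximum $\rho'$ of the Rayleigh quotient still exceeds $1$. Let $\phi\ge0$ be the corresponding eigenfunction, extended by zero, with $\max\phi=1$. The maximum principle gives $T\phi\ge\rho'\phi$. For small $\varepsilon>0$,

$$G^2(u^*+\varepsilon\phi)-u^*\ge T(1-e^{-\varepsilon\rho'\phi})\ge\varepsilon\rho'^2e^{-\varepsilon\rho'}\phi\ge\varepsilon\phi.$$

Hence $G^{2n}(u^*+\varepsilon\phi)$ increases to the upper member of an ordered two-cycle, which must be $\overline v$.

If $u_0\ge u^*$ and $u_0\ne u^*$, then $u_2-u^*$ is continuous and positive in $\Omega$. So $u^*+\varepsilon\phi\le u_2\le Kf$ for small $\varepsilon$, and $u_{2n}\to\overline v$ by comparison. If $u_0\le u^*$, apply this argument to $u_1$.

(b) By Lemma 3.1 and (a), the fixed points of $G^2$ are $u^*$, $\overline v$ and $\underline v$. By Lemma 2.2 and compactness, the limit set of $(u_{2n})$ is connected and consists of such fixed points. It is therefore a single point.

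The basin of the cycle is open because the cycle is attracting. It is dense by Lemma 2.3: if $u_0$ lies outside the basin, then $u_0+\varepsilon$ lies inside for every $\varepsilon>0$.

(c) We use Clark's theorem [15, Theorem 9.1]. It concerns an even $C^1$ functional $J$ with $J(0)=0$ that is bounded below and satisfies the Palais–Smale condition. If $J<0$ on a sphere about $0$ in a $j$-dimensional subspace, then $J$ has at least $j$ pairs of nonzero critical points.

Let $M=\|T1\|_\infty$. Define the convex Lipschitz function $\Phi\ge0$ by $\Phi(0)=0$ and $\Phi'(t)=e^{\min(t,M)}-1$. On $H_0^1$, set

$$J(s)=\tfrac12a(s,s)-\tfrac12\min_{m\in H_0^1}\big\{a(m,m)+(\Phi(s-m)+\Phi(-s-m),1)\big\}.$$

By strong convexity, the minimizer $m=m(s)$ is unique and depends continuously on $s$. Hence $J$ is $C^1$, with gradient

$$s-\tfrac12T\big(\Phi'(s-m)-\Phi'(-s-m)\big).$$

The second term has relatively compact range because $\Phi'$ is bounded. Also, $J$ is even, $J(0)=0$, and the choice $m=0$ shows that $J$ is coercive and bounded below. The Palais–Smale condition follows.

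For $|s|\le M$, the convex function $m\mapsto\frac12(\Phi(s-m)+\Phi(-s-m))$ of a real variable has minimum value $\log\cosh s$. Consequently

$$J(s)\le\tfrac12a(s,s)-(\log\cosh s,1)\qquad\text{if }\|s\|_\infty\le M.$$

As $\rho_j>1$, this is negative on small spheres in the span of the first $j$ eigenfunctions of $T$. Clark's theorem therefore applies.

At a critical point, the functions $z_\pm=\pm s-m$ satisfy $z_\pm=-T\Phi'(z_\mp)\le T1\le M$. The truncation is thus inactive, and $\{u^*+z_+,u^*+z_-\}$ is a two-cycle. Different pairs $\pm s$ give different cycles. ∎

### 3.3 Dependence on the parameter $\lambda$

We now fix $\Omega$ and $f$. Because $V=\lambda e^{u^*}$, one might expect $\rho_1$ to be unbounded in $\lambda$. The next theorem shows that it is bounded. The proof combines classical tools: the Keller–Osserman barrier [16], Hardy's inequality [17], a $P$-function [18], and exponential test functions in the manner of Brooks [19].

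**Theorem 3.** *(a) The function $\rho_1(\lambda)$ is continuous and strictly increasing, from $0$ to a finite limit $\rho_\infty\ge8$. Hence there is $\lambda_c\in(0,\infty)$ such that the Picard method converges from every initial guess if and only if $\lambda\le\lambda_c$.*

*(b) If $\Omega$ is convex, or planar and simply connected, then*

$$\rho_1(\lambda)<8\exp\|Kf^+\|_\infty\qquad\text{for all }\lambda>0.$$

*In particular, $\rho_\infty=8$ for such domains when $f\le0$.*

*Proof.* *Step 1: monotonicity.* The function $\log V_\lambda$ solves $-\Delta w+e^w=f$ with boundary value $\log\lambda$. For $\lambda<\mu$, the comparison and strong maximum principles give $V_\lambda<V_\mu\le(\mu/\lambda)V_\lambda$. The same inequalities hold for $\rho_1$. Since $V_\lambda\le\lambda e^{Kf}$, we have $\rho_1\to0$ as $\lambda\to0$.

*Step 2: finiteness.* Let $u^0$ and $V^0$ correspond to $f=0$. The function $u^0+Kf^+$ is a supersolution of (1), so

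$$V\le e^{Kf^+}V^0. \tag{9}$$

On a ball $B_R(x_0)\subset\Omega$, the function $W=(4d+8)R^2(R^2-|x-x_0|^2)^{-2}$ satisfies $\Delta\log W\le W$ and blows up at the boundary. Comparison gives $V^0\le(4d+8)\delta^{-2}$, where $\delta$ is the distance to $\partial\Omega$. Hardy's inequality $\int\varphi^2\delta^{-2}\le c\,a(\varphi,\varphi)$ holds on Lipschitz domains [17], so $\rho_\infty<\infty$.

It also follows that $V_\lambda$ increases to a finite function $V_\infty$. Since $|\{\delta<t\}|\le ct$,

$$\int_\Omega V_\lambda\le c\int_\Omega\min(\lambda,\delta^{-2})\le c\sqrt\lambda. \tag{10}$$

*Step 3: the lower bound.* Suppose that $\rho_\infty<8$, and choose $\theta>1/4$ with $\theta\rho_\infty/2<1$. For $t<\log\lambda$, put

$$A=\log\lambda-t,\qquad\tau=\min(\max(-u^*,0),A),\qquad\varphi=e^{\theta\tau}-1.$$

Testing (1) with $e^{2\theta\tau}-1$ gives

$$a(\varphi,\varphi)=\frac\theta2\int_\Omega(V-f)(e^{2\theta\tau}-1).$$

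We have $(\varphi,\varphi)\le\rho_\infty a(\varphi,\varphi)$. Also, $(x-1)^2\ge\kappa x^2-c_\kappa$ for any $\kappa<1$. Taking $\kappa>\theta\rho_\infty/2$, we obtain

$$\int_\Omega Ve^{2\theta\tau}\le c\Big(\int_\Omega V+e^{2\theta A}\Big),$$

with $c$ independent of $\lambda$ and $t$. On $\{V\le e^t\}$ we have $\tau=A$. Hence, by (10),

$$\int_{\{V_\infty\le e^t\}}V_\lambda\le c\big(e^{2\theta t}\lambda^{1/2-2\theta}+1\big).$$

Letting $\lambda\to\infty$ and then $t\to\infty$ gives $V_\infty\in L^1$. Then $u^*=Kf-KV_\lambda$ is bounded in $L^1$, and Jensen's inequality yields $\int V_\lambda\ge c\lambda$. This contradicts (10). Together with Theorem 1, this proves (a).

*Step 4: the upper bound.* By (9) and strict monotonicity, it suffices for (b) to prove

$$\int_\Omega V^0\varphi^2\le8\,a(\varphi,\varphi),\qquad\varphi\in C_c^\infty(\Omega). \tag{11}$$

Suppose first that $\Omega$ is planar and simply connected. Let $\Theta$ map it conformally onto the right half-plane, and put

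$$W=\frac{2|\Theta'|^2}{(\operatorname{Re}\Theta)^2}. \tag{12}$$

Then $\Delta\log W=W$, and $W\ge\frac12\delta^{-2}$ by Koebe's theorem. Comparison gives $V^0\le W$. Hardy's inequality in the half-plane has constant $4$, so conformal invariance gives $\int W\varphi^2\le8\,a(\varphi,\varphi)$.

Suppose now that $\Omega$ is convex. Passing to a subdomain increases $V^0$, since $u^0\le0$. By exhaustion we may therefore assume that $\Omega$ is smooth. Write $u=u^0$, $V=V^0$ and $P=|\nabla u|^2-2V$.

If $\delta_0$ is the distance to a tangent hyperplane, comparison gives

$$-2\log\big(1+\sqrt{\lambda/2}\,\delta_0\big)\le u\le0.$$

Thus $P\le0$ on $\partial\Omega$. On $\{P>0\}$ the gradient of $u$ is bounded away from zero. There, with $\nu=\nabla u/|\nabla u|$,

$$\Delta P=2|D^2u|^2-2V^2\ge4V(u_{\nu\nu}-V)=\frac{2V\,\nabla u\cdot\nabla P}{|\nabla u|^2}.$$

The maximum principle gives $P\le0$ in $\Omega$. Finally,

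$$\int_\Omega V\varphi^2=-2\int_\Omega\varphi\,\nabla u\cdot\nabla\varphi\le2\sqrt2\Big(\int_\Omega V\varphi^2\Big)^{1/2}a(\varphi,\varphi)^{1/2},$$

which is (11). ∎

### 3.4 Consequences for extrapolation

In this subsection $\|z\|=a(z,z)^{1/2}$ and $F(u)=G(u)-u$. The set $D=\{u\in Y:u\le Kf\}$ is convex and contains the range of $G$. One cycle of restarted reduced rank extrapolation (RRE) of order $q\ge1$ with nonnegative weights maps $x\in D$ to

$$x^+=\sum_{j=0}^q\gamma_jG^j(x),$$

where $\gamma$ minimizes $\|\sum_j\gamma_jF(G^j(x))\|$ subject to $\gamma_j\ge0$ and $\sum_j\gamma_j=1$.

The sign constraint is the one used in EDIIS [20], and the Chebyshev argument below is classical for linear problems [21]. The uniformity in $\lambda$ comes from Theorem 3. We denote the Chebyshev polynomial of degree $q$ by $\mathcal C_q$.

**Theorem 4.** *(a) If $x_0\in D$ is sufficiently close to $u^*$ in $H_0^1$, the iterates $x_{n+1}=x_n^+$ converge to $u^*$ in $H_0^1$, and*

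$$\|F(x_{n+1})\|\le(\vartheta_q+o(1))\|F(x_n)\|,\qquad\vartheta_q=\frac1{\mathcal C_q(1+2/\rho_1)}.$$

*The neighborhood may depend on $\lambda$. If $f\le0$ and $\Omega$ is convex, or planar and simply connected, then $\vartheta_q<2/(2^q+2^{-q})$ for every $\lambda$.*

*(b) Let $f\le0$, let $\Omega$ be planar and simply connected, and let $W$ be given by (12). For every $\lambda>0$, the map*

$$u\mapsto\tfrac45u+\tfrac15K\big(f-\min(\lambda e^u,W)\big)$$

*is a $\frac45$-contraction of $H_0^1$ with fixed point $u^*$. Its Galerkin version on any finite-dimensional subspace of $H_0^1$ is also a $\frac45$-contraction.*

*Proof.* (a) For $x=u^*+z\in D$, the function $z$ is bounded above by $\|T1\|_\infty$. Hence $|e^z-1-z|\le c|z|^{1+\beta}$, where $\beta\in(0,1]$ is chosen so that $H_0^1\subset L^{2+2\beta}$. It follows that $G(x)=u^*-Tz+o(\|z\|)$.

Let $p(t)=\sum_j\gamma_jt^j$. Uniformly over admissible weights, both $F(x^+)$ and $\sum_j\gamma_jF(G^j(x))$ equal

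$$-p(-T)(I+T)z+o(\|z\|).$$

The polynomial $p(t)=\vartheta_q\,\mathcal C_q(1+2t/\rho_1)$ satisfies $p(1)=1$ and has only negative zeros. Its coefficients are therefore admissible weights, and $\|p(-T)\|\le\vartheta_q$. By minimality,

$$\|(I+T)(x^+-u^*)\|\le(\vartheta_q+o(1))\|(I+T)z\|.$$

Since $\vartheta_q<1$ and $\|(I+T)\,\cdot\,\|$ is an equivalent norm, this estimate can be iterated near $u^*$. It gives the stated bound because $F(x)=-(I+T)z+o(\|z\|)$. The last claim follows from Theorem 3 and $\mathcal C_q(5/4)=(2^q+2^{-q})/2$.

(b) We have $0\le\min(\lambda e^u,W)\le\lambda+W|u|$, so the map is well defined by Hardy's inequality. It fixes $u^*$ because $V\le W$.

The difference of the images of $u$ and $v$ is $\frac45(u-v)-\frac15K(c(u-v))$, where $0\le c\le W$. The operator $z\mapsto K(cz)$ is self-adjoint on $H_0^1$, and its spectrum lies in $[0,8]$. This proves the contraction property. The same argument applies on any subspace. ∎

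## 4 Application to the numerical experiments

### 4.1 Isogeometric discretization

Spline discretizations need not satisfy a maximum principle, so we transfer the results by perturbation. Let $K_h$ be the Galerkin solution operator, and let $G_h(u)=K_h(f-\lambda e^u)$. We assume that

$$\varepsilon_h=\|K_h-K\|_{L^r\to L^\infty}\to0.$$

This holds with $r=2$ for splines of fixed degree on uniform meshes of $(0,1)^d$, $d\le3$. Indeed, $H^2$ regularity, the $L^2$ error estimate and the inverse inequality give $\varepsilon_h=O(h^{2-d/2})$.

**Proposition 5.** *(a) If $\rho_1<1$ and $R>0$, then for all small $h$ every discrete Picard sequence with $\|u_0\|_\infty\le R$ converges to the Galerkin solution.*

*(b) Suppose that $\rho_1>1$ and that the sequence (2) starting from $u_0$ tends to the ordered two-cycle. Then, for all small $h$, the discrete sequence starting from $u_0$ tends to an attracting two-cycle of $G_h$. This cycle is at distance $O(\varepsilon_h)$ from $\{\overline v,\underline v\}$.*

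*Proof.* On bounded subsets of $L^\infty$, $G_h-G=O(\varepsilon_h)$ in the $C^1$ norm. In case (a), $G$ is a strict contraction of a ball about $u^*$, in an equivalent norm. In case (b), the same is true of $G^2$ on a ball about $\overline v$, by Lemma 3.2.

For small $h$, the map $G_h$, respectively $G_h^2$, is a contraction of the same ball. Its fixed point is within $O(\varepsilon_h)$ of the center. The exact sequence enters the ball of half the radius after a fixed number of steps, which in case (a) is independent of $u_0$ by Lemma 2.1. The discrete sequence therefore enters the full ball. In case (b), the fixed point of $G_h^2$ is not fixed by $G_h$, since $\overline v\ne\underline v$. ∎

### 4.2 The one-dimensional Bratu problem

For $f=0$ on $(0,1)$ we have $V=8\tau^2/\cos^2(\tau(2x-1))$, where $\lambda=8\tau^2/\cos^2\tau$ and $0<\tau<\pi/2$. The threshold is reached when $\tau$ is the first positive zero of the solution of

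$$\phi''+2\sec^2(t)\,\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0.$$

Summing the power series gives $\tau\approx1.021$ and $\lambda_c\approx30.6$. The usual contraction argument on $\{u\le0\}$ covers only $\lambda<\pi^2$.

In the tests of [1], $f$ varies with $\lambda$ so that $u^*$ stays fixed. Then $\rho_j$ is proportional to $\lambda$. Theorems 1 and 2 apply, but the uniform bound of Theorem 3 does not.

Their one-dimensional solution is $\sin(2k\pi x)$ with $k$ unspecified, and we take $k=1$. For

$$\varphi=\sin\pi x+0.185\sin2\pi x+0.02\sin3\pi x-0.01\sin4\pi x,$$

the Fourier series of $e^{\sin t}$ gives $\int e^{u^*}\varphi^2\approx0.8064$, while $\int\varphi'^2\approx5.6360$. Thus, at $\lambda=7$,

$$\rho_1>1.001,\qquad\rho_2\le\frac{7e}{4\pi^2}<1.$$

By Theorem 2, there is exactly one two-cycle, and it attracts an open dense set of initial guesses. By Proposition 5, it persists on fine grids. This agrees with the grid-independent stagnation recorded for the direct solver in [1, Table 1].

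### 4.3 The two-dimensional Bratu problem

Here $u^*=(x-x^2)(y-y^2)$ on the unit square, so $0\le u^*\le1/16$. This gives a lower bound for the threshold. The test function $\sin\pi x\sin\pi y$ and Jensen's inequality give an upper bound:

$$18.54<2\pi^2e^{-1/16}\le\lambda_c\le2\pi^2\exp\Big(-\big(\tfrac16+\tfrac1{2\pi^2}\big)^2\Big)<18.83.$$

This is consistent with the slow convergence, in 218 steps, reported in [1] for $\lambda=17$. The critical value $6.808$ quoted there belongs to the equation with the opposite sign and plays no role for (1).

## 5 Conclusion

For problem (1), the Picard method converges globally exactly when the Jacobian at the solution has spectral radius at most $1$. Beyond this threshold there is a unique ordered two-cycle, which is stable, and it is the only two-cycle exactly when $\rho_2\le1$. For $f\le0$ on convex domains and simply connected planar domains, the spectral radius stays below the sharp constant $8$. Extrapolation with nonnegative weights then has a local rate bounded independently of $\lambda$.

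All of these results assume exact linear solves. They do not cover the variant of [1] that uses a single V-cycle per step, which need not be order-reversing. We also leave open whether the relaxed iteration $u\mapsto(1-\omega)u+\omega G(u)$, without the truncation used in Theorem 4(b), converges globally throughout its stability range $\omega(1+\rho_1)\le2$, $0<\omega<1$.
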